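\documentclass{article}

\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{natbib}
\usepackage{mdframed}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\umax}{u_{\max}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{propo}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\title{Optimal Prediction Sets for Risk-Averse Agents:\\
A Short Proof from Fatou's Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Which prediction sets best serve a decision maker who optimizes value at risk?
Kiyani, Pappas, Roth and Hassani showed that the answer depends on a single
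scalar, a price for coverage. Their proof uses a convex relaxation and duality in
a function space, and it treats ties approximately, by a random perturbation. We
give a half-page proof of their theorem that treats ties exactly. We let a
sequence of prices oscillate about the threshold at which the coverage constraint
is first met, and take the pointwise lower and upper limits of the coverage
chosen at those prices. By Fatou's lemma the target coverage lies between the
means of the two limits, and splicing them gives an optimal solution. The
argument needs no relaxation, no dual problem, and no monotonicity or continuity
in the price.
\end{abstract}

\section{Introduction}\label{sec:intro}

A risk-averse agent sees a covariate $X$, chooses an action $a$, and receives a
utility $u(a,Y)$ that depends on an unseen label $Y$. The agent wants a lower
bound on this utility that holds with probability $1-\alpha$ and is as large as
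possible on average. \citet{kiyani2025} proved that it is optimal to form a
suitable prediction set and to act against the worst label in it. Their main
theorem (Theorem~3.2 of their paper) identifies that set, and their algorithm,
Risk-Averse Calibration, is built on it.

To describe the theorem, let $\btheta(x,s)$ be the best utility that can be
guaranteed at $x$ with conditional probability $s$. Offer a price $\beta$ per
unit of coverage, and let each $x$ choose the coverage $\bg(x,\beta)$ that
maximizes $\btheta(x,s)+\beta s$. The theorem says that at some price these
choices average to exactly $1-\alpha$, and that they are then optimal. The
difficulty lies in the existence of the price, since $\btheta(x,\cdot)$ is
typically neither concave nor continuous and the choices jump as $\beta$ moves.
This leads to our question:
\begin{center}
\emph{Can the right price be found without convexifying the problem\\
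and without studying how the choices vary with the price?}
\end{center}
We show that it can. Specifically:
\begin{enumerate}
\item \textbf{One cycle of reductions.} The problem can be posed over policies,
over prediction sets, or over coverage assignments. Proposition~\ref{prop:cycle}
links these by three one-line maps. The maps come from \citet{kiyani2025}.
Arranged in a cycle, they give their equivalence theorem (Theorem~2.3) and their
reparametrization together.

\item \textbf{The price from Fatou's lemma.} Theorem~\ref{thm:main} is their
characterization of the optimal sets. We obtain it from the lower and upper
limits of one sequence of pointwise maximizers.

\item \textbf{No separate cases.} The same argument covers ties, with a
deterministic and exactly optimal solution. Because the sequence may use negative
prices, it also covers the case in which the optimal price is zero.
\end{enumerate}
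Besides Fatou's lemma, the proof quotes only the fact that an atomless measure
takes all intermediate values, and it needs this only when there are ties.

\subsection{Related Work}

The theorem is due to \citet{kiyani2025}, and each tool we use is classical. Our
contribution is the shorter route.

\textbf{Proofs by Convexification.} \citet{kiyani2025} encode a coverage
assignment as a step function and take a generalized derivative of $\btheta$.
They relax the resulting integer program, apply infinite-dimensional Lagrange
duality, and close the relaxation gap by integration by parts. A further argument
perturbs the label distribution to remove ties, at a cost of $O(\epsilon)$ in
utility. \citet{wang2026} prove an analogue for expected loss, using normal
integrands, a randomized relaxation, Fenchel--Rockafellar duality and
derandomization. Their theorem already resolves ties exactly by switching between
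two optimizers on a measurable set, and our solution has that form.
\citet{farzaneh2026} treat several reliability levels through the compactness and
convexity of an Aumann integral, and \citet{zhu2026} treat action-conditional
guarantees with a vector of multipliers. Nonconcave allocation over an atomless
space goes back to \citet{aumann1965}. We use none of these results.

\textbf{Threshold Arguments.} An elementary alternative, in the tradition of
\citet{neyman1933}, is to raise the multiplier until the constraint is met.
\citet{solomon2026} do this for a selection problem with finitely many candidate
sets. They prove monotonicity in the multiplier, obtain continuity from an
assumption that excludes ties, and give a randomized version separately. We
define the price by the same kind of threshold, but need none of these three
steps. The closest statement to ours is that of \citet{zheng2026}, in a
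counterfactual setting with finitely many actions. They obtain the
characterization when maximizers are unique for all $\beta\ge0$, and remove that
condition by randomization. Our comparison with their work concerns the
statements only, as we have not examined the proof in their appendix.

\textbf{Further Related Work.} That a maximizer of the Lagrangian is optimal for
the resources it uses is the observation of \citet{everett1963}. That limits of
maximizers are maximizers is familiar from the maximum theorem
\citep{berge1963}. We prove each in one line. Passing to a limit of prices by
Fatou's lemma is a known device for markets with a continuum of traders, where a
multidimensional version is needed \citep{aumann1966,schmeidler1970}. For our
problem the ordinary lemma suffices.

\section{Fundamentals of the Risk-Averse Problem}\label{sec:fundamentals}

\subsection{Problem Formulation}

Let $(X,Y)$ take values in $\cX\times\cY$, with marginal law $\mathcal P_X$ and
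conditional law $p(\cdot\mid x)$. Fix a level $\alpha\in(0,1)$, an action set
$\cA$, and a measurable utility $u:\cA\times\cY\to[0,\umax]$. The max-min value
of a set $C\subseteq\cY$ is
\[
\nu_{\rm RA}(C)=\max_{a\in\cA}\,\inf_{y\in C}u(a,y),
\]
where an infimum over the empty set equals $\umax$. We write $a_{\rm RA}(C)$ for
a maximizing action. As is implicit in \citet{kiyani2025}, all decision variables
are measurable, and the maxima over actions here and in \eqref{eq:theta} are
attained, with values and maximizers measurable in $x$. Their two problems are
the following.

\begin{mdframed}
\textbf{Optimization over policies (RA-DPO):}
\[
\underset{a(\cdot),\ \nu(\cdot)\le\umax}{\text{maximize}}\quad \E[\nu(X)]
\qquad\text{subject to}\quad \Pr[u(a(X),Y)\ge\nu(X)]\ge1-\alpha .
\]
\textbf{Optimization over prediction sets (RA-CPO):}
\[
\underset{C(\cdot)}{\text{maximize}}\quad \E[\nu_{\rm RA}(C(X))]
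\qquad\text{subject to}\quad \Pr[Y\in C(X)]\ge1-\alpha .
\]
\end{mdframed}

\subsection{An Equivalent Formulation Through Coverage Assignments}

Write $S(a,v)=\{y\in\cY: u(a,y)\ge v\}$. For $t\in[0,1]$, let
\begin{equation}\label{eq:theta}
\btheta(x,t)=\max_{a\in\cA}\ \max\bigl\{v\le\umax:\ p(S(a,v)\mid x)\ge t\bigr\},
\end{equation}
and let $\ba(x,t)$ be a maximizing action. The inner maximum is the upper
$(1-t)$-quantile of $u(a,Y)$ given $X=x$.\footnote{This is the quantile that
\citet{kiyani2025} describe in words and use in their proofs. A footnote of
theirs defines the lower quantile instead, for which $\bg$ need not exist; see
Appendix~\ref{app:examples}. \citet{zheng2026} also adopt the upper quantile.}
The function $\btheta$ takes values in $[0,\umax]$ and is non-increasing in $t$.
The third form of the problem is
\begin{equation}\label{eq:assign}
\underset{t:\cX\to[0,1]}{\text{maximize}}\quad \E[\btheta(X,t(X))]
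\qquad\text{subject to}\quad \E[t(X)]\ge1-\alpha .
\end{equation}
A coverage assignment $t(\cdot)$ determines the prediction sets
\begin{equation}\label{eq:sets}
C_t(x)=S\bigl(\ba(x,t(x)),\,\btheta(x,t(x))\bigr).
\end{equation}

\begin{propo}\label{prop:cycle}
RA-DPO, RA-CPO and \eqref{eq:assign} have the same optimal value, and an optimal
solution of any one of them yields optimal solutions of the other two. In
particular, if $t$ is optimal for \eqref{eq:assign}, then $C_t$ is optimal for
RA-CPO.
\end{propo}

\section{The Optimal Prediction Sets}\label{sec:optimal}

We first make explicit the regularity on which the characterization rests:
\begin{equation}\label{eq:R}\tag{R}
\btheta(x,t)\text{ is jointly measurable, and upper semicontinuous in }t.
\end{equation}
This holds automatically if $\cY$ is finite, the case treated in the appendix of
\citet{kiyani2025}, and also if $\cA$ is finite. Indeed, for $v\le\umax$,
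\[
\btheta(x,t)\ge v
\quad\Longleftrightarrow\quad
t\le\max_{a\in\cA}p(S(a,v)\mid x),
\]
and the maximum runs over finitely many distinct sets $S(a,v)$. The same
equivalence gives \eqref{eq:R} for arbitrary $\cA$ and $\cY$ whenever this
maximum is attained and measurable in $x$. If \eqref{eq:R} is dropped, the
characterization is false even when there are no ties
(Appendix~\ref{app:examples}).

For every real price $\beta$, negative prices included, define
\begin{equation}\label{eq:g}
\Gamma(x,\beta)=\operatorname*{arg\,max}_{s\in[0,1]}\,\{\btheta(x,s)+\beta s\},
\qquad
\bg(x,\beta)=\max\Gamma(x,\beta).
\end{equation}
By \eqref{eq:R}, $\Gamma(x,\beta)$ is nonempty and compact. The function
$\bg(\cdot,\beta)$ is measurable. To see this, note that $\bg(x,\beta)\ge r$
exactly when the maxima of $\btheta(x,s)+\beta s$ over $[r,1]$ and over $[0,1]$
agree. Since $\btheta(x,\cdot)$ is non-increasing, each maximum equals the
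supremum over the left endpoint and the rational points of its interval.

\begin{theorem}\label{thm:main}
Suppose that \eqref{eq:R} holds and that $\mathcal P_X$ is continuous, that is,
atomless. Then there are a price $\beta^*\in[0,\umax/\alpha]$ and a measurable
assignment $t^*$ such that
\begin{equation}\label{eq:clear}
t^*(x)\in\Gamma(x,\beta^*)\ \text{ for all }x,
\qquad
\E[t^*(X)]=1-\alpha .
\end{equation}
Whenever $\beta^*\ge0$ and $t^*$ satisfy \eqref{eq:clear}, the assignment $t^*$
is optimal for \eqref{eq:assign} and the sets $C_{t^*}$ are optimal for RA-CPO.
In particular, if the maximizer at $\beta^*$ is almost surely unique, then
$\bg(\cdot,\beta^*)$ is optimal and $\E[\bg(X,\beta^*)]=1-\alpha$.
\end{theorem}

\noindent\textbf{Implications.} \citet{kiyani2025} state their Theorem~3.2 under
almost sure uniqueness at every $\beta>0$. When $\beta^*>0$, it is the last
sentence of Theorem~\ref{thm:main}. When $\beta^*=0$, their assumption leaves the
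maximizer unspecified, and $t^*$ is a choice for which both optimality and the
coverage equation hold. When there are ties, Theorem~\ref{thm:main} replaces
their approximate solution with an exact one.

\begin{remark}
If maximizers are almost surely unique at every $\beta\ge0$, as in
\citet{zheng2026}, then the proof does not use the continuity of $\mathcal P_X$.
\end{remark}

\section{Discussion and Future Work}

The proof uses only two facts about the dependence on the price. Coverage is too
low at negative prices and sufficient at large ones, and a limit of maximizers is
a maximizer. It does rely on there being a single constraint, because lower and
upper limits are taken on the real line. With several constraints, as for
overlapping groups or for the problems of \citet{zhu2026} and
\citet{farzaneh2026}, two assignments need not bracket the target. We leave open
whether those extensions have an equally short proof.

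\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:cycle}}

Each of the following maps preserves feasibility and does not lower the
objective.

\smallskip\noindent\textbf{(I) From sets to policies.} Given $C$, take
$a(x)=a_{\rm RA}(C(x))$ and $\nu(x)=\nu_{\rm RA}(C(x))$. The objective is
unchanged, and $y\in C(x)$ implies $u(a(x),y)\ge\nu(x)$.

\smallskip\noindent\textbf{(II) From policies to assignments.} Given $(a,\nu)$,
take $t(x)=p(S(a(x),\nu(x))\mid x)$. Then
$\E[t(X)]=\Pr[u(a(X),Y)\ge\nu(X)]$, and $\btheta(x,t(x))\ge\nu(x)$ by
\eqref{eq:theta}.

\smallskip\noindent\textbf{(III) From assignments to sets.} Given $t$, take
$C_t$. Then $p(C_t(x)\mid x)\ge t(x)$ by \eqref{eq:theta}, and the action
$\ba(x,t(x))$ shows that $\nu_{\rm RA}(C_t(x))\ge\btheta(x,t(x))$.

\smallskip\noindent The maps form a cycle. Hence the three optimal values are
equal, and each map sends optimal solutions to optimal solutions. \qed

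\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Step 1: Bracketing the target coverage.}
Let $B=\{\beta\in\R:\E[\bg(X,\beta)]\ge1-\alpha\}$. If $\beta<0$, then
$\bg(x,\beta)=0$, because $\btheta(x,\cdot)$ is non-increasing. If $\beta>0$,
comparing the maximizer with $s=1$ gives $\umax+\beta\,\bg(x,\beta)\ge\beta$, so
$\bg(x,\beta)\ge1-\umax/\beta$. Therefore $\beta^*:=\inf B$ lies in
$[0,\umax/\alpha]$.

Choose $\beta_n\to\beta^*$ with $\beta_n\in B$ for even $n$ and
$\beta_n\notin B$ for odd $n$, and put
\[
t^-(x)=\liminf_{n}\bg(x,\beta_n),
\qquad
t^+(x)=\limsup_{n}\bg(x,\beta_n).
\]
These functions are measurable. Fatou's lemma, applied to $\bg(X,\beta_n)$ and to
$1-\bg(X,\beta_n)$, gives
\begin{equation}\label{eq:bracket}
\E[t^-(X)]\le\liminf_n\E[\bg(X,\beta_n)]\le1-\alpha
\le\limsup_n\E[\bg(X,\beta_n)]\le\E[t^+(X)].
\end{equation}
Moreover, both $t^-(x)$ and $t^+(x)$ lie in $\Gamma(x,\beta^*)$. Indeed, fix $x$
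and let $s_n=\bg(x,\beta_n)$ tend to $s$ along a subsequence. By upper
semicontinuity, along that subsequence and for every $r\in[0,1]$,
\[
\btheta(x,s)+\beta^*s
\ \ge\ \limsup\,\{\btheta(x,s_n)+\beta_ns_n\}
\ \ge\ \lim\,\{\btheta(x,r)+\beta_nr\}
\ =\ \btheta(x,r)+\beta^*r .
\]

\paragraph{Step 2: Meeting the target coverage.}
If the maximizer at $\beta^*$ is almost surely unique, then
$t^-=t^+=\bg(\cdot,\beta^*)$ almost surely, and \eqref{eq:bracket} is already the
coverage equation. In general, the finite measure
$\mu(D)=\int_D(t^+-t^-)\,d\mathcal P_X$ is atomless, since it has a density with
respect to $\mathcal P_X$. A finite atomless measure takes every value between
zero and its total mass \citep{sierpinski1922}. So by \eqref{eq:bracket} there is
a measurable set $D$ with $\mu(D)=1-\alpha-\E[t^-(X)]$. Let $t^*=t^+$ on $D$ and
$t^*=t^-$ elsewhere. Then \eqref{eq:clear} holds.

\paragraph{Step 3: Optimality.}
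Let $\beta^*\ge0$ and $t^*$ satisfy \eqref{eq:clear}, and let $t$ be feasible for
\eqref{eq:assign}. For every $x$ we have
$\btheta(x,t^*(x))+\beta^*t^*(x)\ge\btheta(x,t(x))+\beta^*t(x)$. Taking
expectations,
\[
\E[\btheta(X,t^*(X))]-\E[\btheta(X,t(X))]
\ \ge\ \beta^*\bigl(\E[t(X)]-(1-\alpha)\bigr)\ \ge\ 0 .
\]
Thus $t^*$ is optimal for \eqref{eq:assign}, and $C_{t^*}$ is optimal for RA-CPO
by Proposition~\ref{prop:cycle}. \qed

\section{Examples Concerning the Conventions}\label{app:examples}

These examples are not used in the proofs. They show why the quantile convention
and \eqref{eq:R} belong in the statement. In both, $X$ is uniform on $[0,1]$ and
independent of $Y$.

\smallskip\noindent\textbf{The upper quantile.} Take a single action whose
utility is $0$ or $1$ with equal probability. With the lower quantile,
$\btheta(x,s)$ would equal $1$ for $0<s<1/2$ and be at most $0$ for $s\ge1/2$.
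Then $\btheta(x,s)+s$ would not attain its supremum $3/2$, and $\bg(x,1)$ would
be undefined. With \eqref{eq:theta}, $\btheta(x,s)=\mathbf 1[s\le1/2]$. For
$\alpha<1/2$ the proof gives $\beta^*=2$, $t^-=1/2$ and $t^+=1$. It assigns full
coverage on a set of probability $1-2\alpha$, and the optimal value is $2\alpha$.

\smallskip\noindent\textbf{Upper semicontinuity.} Let $\cA=\cY=[0,1]$, let $Y$ be
uniform, and let $u(a,y)=h(a)\mathbf 1[y\le a]$, where $h(a)=1-a^2$ for $a<1/2$
and $h(a)=1/4$ otherwise. Then $\btheta(x,s)=\max_{a\ge s}h(a)=h(s)$, which is
not upper semicontinuous at $s=1/2$. The function $h(s)+\beta s$ has a unique
maximizer for every $\beta\ge0$. For $\beta<1$ it is $\beta/2$, since
$1+\beta^2/4>1/4+\beta$. For $\beta\ge1$ it is $1$, since
$h(s)+\beta s<3/4+\beta/2\le1/4+\beta$ when $s<1/2$. Hence
$\E[\bg(X,\beta)]=1-\alpha$ has no solution for any $\alpha\in(0,1/2]$.

\end{document}
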